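# A SHIFTED PENALTY METHOD FOR CONVEX QUADRATIC PROGRAMS WITH FEW ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard worst-case bound for interior methods applied to a convex quadratic program with $n$ variables and $m$ inequality constraints is $O(\sqrt m\log(1/\epsilon))$ linear systems, however few constraints are active. A randomized shifted penalty method is proposed for which the dependence on $m$ and $n$ is polylogarithmic.

Suppose that some Lagrange multiplier vector has at most $k$ nonzero components, and that $k$ and a bound $\rho$ on the norms of this vector and of the optimal slacks are given. It is shown that, in exact arithmetic and with high probability, the optimal value is found to accuracy $\epsilon$ with $O\big(k\log(m+n)\log(2+\rho^2/\epsilon)\big)$ matrix factorizations. The number of triangular solves is $k^8\log(2+\rho^2/\epsilon)$ times logarithmic factors, and each solve is accompanied by $O(m(m+n))$ other operations. If the objective is strictly convex, the solution is approximated at the same rate. For sufficiently small $\epsilon$, the method identifies a set of active constraints that supports the multipliers. No constraint qualification, strict complementarity or restricted isometry condition is assumed.

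**Key words.** convex quadratic programming, augmented Lagrangian methods, interior methods, active-set identification, sparse solutions, worst-case complexity.

**AMS subject classifications.** 65K05, 68W20, 90C05, 90C20, 90C60

## 1. Introduction

This paper concerns the number of linear systems needed to solve the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)=g^Tx+\tfrac12x^THx\quad\text{subject to}\quad c(x)=Ax-b\ge0, \tag{QP}
$$

where $H$ is symmetric positive semidefinite and $A$ is $m\times n$. Penalty and barrier methods spend most of their time solving equations with a matrix of the form

$$
\begin{pmatrix}H&A^T\\A&-D\end{pmatrix},\qquad\text{or, after block elimination,}\qquad K=H+A^TD^{-1}A, \tag{1.1}
$$

where $D$ is a positive-definite diagonal matrix. This is true, in particular, of the shifted penalty-barrier method of Gill, Kungurtsev and Robinson [6, (5.13)]. A small diagonal of $D$ enforces a constraint almost as an equality, and a large one almost removes it. A sequence of such matrices may therefore be regarded as a search for the active set. When only $k\ll m$ constraints are active, it is natural to ask whether the length of this search can be bounded in terms of $k$.

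The established bounds do not have this form. Path-following methods need $O(\sqrt m\log(1/\epsilon))$ systems (see, e.g., Renegar [19], Monteiro and Adler [14], and Permenter [16]). For linear programs, Lee and Sidford [12] replace $m$ by the rank of $A$, up to logarithmic factors. Carmon et al. [2] obtain accelerated bounds for certain regression problems, but their bound for $\ell_\infty$ regression is polynomial in $1/\epsilon$. The reweighting method of Clarkson [4] and its extension by Objois and Vladu [15] are governed by the number of variables. Constraint-reduced interior methods lower the cost of each iteration (see Laiu and Tits [11]).

Methods that work explicitly with small sets of constraints do not provide such a bound either. Enumeration examines about $\binom mk$ sets, and a homotopy method may encounter exponentially many (see Mairal and Yu [13]). Global linear rates for reweighted least squares are known under a null-space condition on the data (see Kümmerle, Mayrink Verdun and Stöger [10]).

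The starting point here is the device of [6, Section 5.4], in which each constraint has its own parameter, and a slack may be fixed at zero and its constraint enforced by a shifted penalty term. In the method proposed below, every slack is fixed in this way. The whole difficulty then lies in deciding which penalty parameters to reduce.

### 1.1. Contributions and organization of the paper

Suppose that (QP) has a solution $x^*$ and a multiplier vector with at most $k$ nonzero components. Suppose also that $k$ and a bound $\rho$ on the norms of this vector and of $c(x^*)$ are known. The following contributions are made.

(i) A procedure is given for reducing many penalty parameters simultaneously. It acts on the unknown support of the multipliers whenever progress requires it, and has little effect on the penalty incurred at $x^*$ (Theorem 3.1).

(ii) The resulting randomized method halves its error bound with $O(k\log(m+n))$ factorizations of $K$, and a number of triangular solves equal to $k^8$ times logarithmic factors (Theorem 5.1). The error bound applies to the optimal value and to $(x-x^*)^TH(x-x^*)$. The sparse multiplier vector need only be approximately optimal.

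(iii) If the multiplier vector is exact, a set of active constraints containing its support is identified. The cost depends logarithmically on the smallest nonzero slack or multiplier. This set determines $x^*$ when $H$ is positive definite (Corollary 5.1).

The author knows of no published method for general data that uses polynomial work and a number of linear solves polynomial in $k$, $\log(m+n)$ and $\log(\rho^2/\epsilon)$. The result is theoretical. Exact arithmetic is assumed, the constants are large, and each solve is accompanied by $O(m(m+n))$ other operations. No improvement is claimed in the total arithmetic for dense problems.

Several ingredients are taken from earlier work. Shifted penalties with a separate parameter for each constraint are due to Powell [17], and their dual interpretation to Rockafellar [20]. Rescaling on the evidence of approximately nonnegative vectors underlies the methods of Chubanov [3], Dadush, Végh and Zambelli [5], and Hoberg and Rothvoss [8]. The use of a matrix exponential with random projections follows Arora and Kale [1]. Matchings are played against a matrix potential by Khandekar, Rao and Vazirani [9]. The existence of an obtuse pair among a few positively dependent vectors is essentially the bound of Rankin [18].

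The paper has six sections. Section 2 defines the shifted penalty function. Section 3 gives the procedure for selecting the parameters, and Section 4 uses it to solve (QP). Section 5 concerns the linear algebra and contains the main result. Section 6 gives some conclusions.

### 1.2. Notation and terminology

The symbol $\|\cdot\|$ denotes the two-norm of a vector or matrix, and $e_i$ is the $i$th coordinate vector. For a vector $a$, the vector $a_-$ has components $\max(-a_i,0)$, and $\operatorname{supp}(a)=\{i:a_i\ne0\}$. The optimal value of (QP) is $f^*$, and the dual function is

$$
d(w)=\inf_x\,\{f(x)-w^Tc(x)\}.
$$

A *multiplier vector* is a vector $w\ge0$ with $d(w)=f^*$. A *factorization* is the formation and Cholesky factorization $K=LL^T$ of the matrix in (1.1). A *solve* is the solution of one system with $L$ or $L^T$ and one right-hand side.

## 2. A Shifted Penalty Function

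The following assumption is made throughout.

**Assumption 2.1.** *Problem* (QP) *has a solution $x^*$, and $H+A^TA$ is positive definite.*

The second condition may be arranged by removing the common null space of $H$ and $A$, along which $f$ and $c$ are constant.

Given a multiplier estimate $y$ and penalty parameters $D=\operatorname{diag}(\mu)$ with $\mu>0$, define

$$
\Phi(x;y,D)=f(x)-y^Tc(x)+\tfrac12c(x)^TD^{-1}c(x).
$$

This function consists of the first three terms of the merit function of [6], with zero slacks and separate parameters. Its Hessian is $K=LL^T$. Let $x(y,D)$ be its minimizer, let $\psi(y,D)$ be its minimum value, and let $\gamma(y,D)=f^*-\psi(y,D)$. Arguments are omitted when they are clear from the context.

The analysis uses the scaled quantities

$$
\widehat y=D^{1/2}y,\qquad \widehat c=D^{-1/2}c\big(x(y)\big),\qquad \sigma=D^{-1/2}c(x^*),\qquad B_0=L^{-1}A^TD^{-1/2}.
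$$

Note that $\sigma\ge0$. Moreover, $\|B_0\|\le1$ because $A^TD^{-1}A\preceq K$.

**Lemma 2.1.** *Let $\zeta_0=L^T\big(x^*-x(y)\big)$.*

(i) *For any $y'$ it holds that $L^T\big(x(y')-x(y)\big)=B_0(\widehat y'-\widehat y)$, and*

$$
\psi(y')=\psi(y)-\widehat c^{\,T}(\widehat y'-\widehat y)-\tfrac12\|B_0(\widehat y'-\widehat y)\|^2. \tag{2.1}
$$

(ii) *It holds that $\sigma=\widehat c+B_0^T\zeta_0$, and*

$$
\gamma+\tfrac12\|\sigma\|^2=y^Tc(x^*)+\tfrac12\|\zeta_0\|^2. \tag{2.2}
$$

*If $y\ge0$, then $\|\widehat c\|^2\le4\gamma+4\|\sigma\|^2$.*

(iii) *It holds that $\psi(y,D)\ge d(y)$, and reducing any $\mu_i$ does not decrease $\psi$. Furthermore, $\psi(y,4D)\ge\psi(y,D)-\frac32\|\widehat c\|^2$.*

**Proof.** Write $x=x(y)$. As $\Phi$ is quadratic, every $x'$ satisfies

$$
\Phi(x';y',D)=\psi(y)+\tfrac12\|L^T(x'-x)\|^2-(y'-y)^T\big(c(x)+A(x'-x)\big).
$$

Minimizing over $x'$ gives (i), and setting $(x',y')=(x^*,y)$ gives (2.2). The expression for $\sigma$ follows from $c(x^*)=c(x)+A(x^*-x)$. If $y\ge0$, then (2.2) gives $\|\zeta_0\|^2\le2\gamma+\|\sigma\|^2$. The inequality $\|\widehat c\|^2\le2\|\sigma\|^2+2\|\zeta_0\|^2$ completes the proof of (ii).

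The first two claims in (iii) follow from the definition of $\Phi$. For the last, let $\bar w=y-D^{-1}c(x)$. The point $x$ is stationary for the convex function $f-\bar w^Tc$, so that $d(\bar w)=\psi(y,D)+\frac12\|\widehat c\|^2$. For any $x'$, with $c'=D^{-1/2}c(x')$,

$$
\Phi(x';y,4D)=f(x')-\bar w^Tc(x')-\widehat c^{\,T}c'+\tfrac18\|c'\|^2\ge d(\bar w)-2\|\widehat c\|^2. \qquad\blacksquare
$$

Identity (2.2) shows that both $\gamma$ and $\|\sigma\|$ should be made small. These aims conflict. Reducing $\mu_i$ helps to reduce $\gamma$, but it increases $\|\sigma\|$ if constraint $i$ is inactive at $x^*$.

## 3. Selecting the Penalty Parameters

This section treats the conflict in an abstract form. A $p\times m$ matrix $B$ is given. There are two unknown nonnegative vectors: a vector $\sigma$ in the range of $B^T$, and a sparse vector $\xi$ for which $B\xi$ is small. The aim is to compute weights $r_i\in[0,1]$ that sum to at least one over $\operatorname{supp}(\xi)$, while $\sum_ir_i\sigma_i^2$ is small.

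### 3.1. The algorithm

The method rests on the following observation. If $k$ vectors have a positive combination that is nearly zero, then one of them is short or two of them form an obtuse angle. This is true for every inner product. Algorithm 1 marks the short columns of $B$ and at least one column from every obtuse pair. It then changes the inner product and repeats. The weight $r_i$ is the fraction of steps at which $i$ is marked.

The inner product is defined by a symmetric matrix $X$ through the vectors $v_i=\exp(X/2)Be_i$. These vectors are not computed. It is enough to have a *sketch*, i.e., vectors $u_1,\dots,u_m$ of any common dimension such that

$$
|u_i^Tu_j-v_i^Tv_j|\le\frac1{8k}\|u_i\|\,\|u_j\|\quad\text{for all } i \text{ and } j. \tag{3.1}
$$

The computation of a sketch is discussed in Section 5.1. Until then, (3.1) is assumed to hold at every step.

**Algorithm 1** Selecting the penalty parameters.

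**procedure** SELECT$(B,\pi,k,h)$

*Restrictions:* $\|B\|\le1$, $\pi>0$ and $\sum_i\pi_i\le2$; $k$ and $h$ are positive integers.

*Constants:* $\eta=1/(48k)$, $T=h/\eta^2$ and $\theta=p/(6h)$.

Set $X\leftarrow0$ and $r\leftarrow0$. Perform the following step $T$ times, and return $r$.

1. Compute a sketch $u_1,\dots,u_m$, and set $a_i\leftarrow\|u_i\|^2$ and $t_i\leftarrow0$ for all $i$.
2. Call $i$ *short* if $a_i\le\theta\pi_i$. Call $\{i,j\}$ an *obtuse pair* if neither index is short and $u_i^Tu_j\le-\sqrt{a_ia_j}/(4k)$.
3. For each obtuse pair in turn, set $q_{ij}=q_{ji}\leftarrow\min(a_i-t_i,\,a_j-t_j)$, and add this value to both $t_i$ and $t_j$.
4. *Mark* $i$ if it is short or if $t_i=a_i$. Add $1/T$ to $r_i$ for each marked $i$.
5. Set $Y_{ii}\leftarrow\eta$ for each marked $i$, and $Y_{ij}=Y_{ji}\leftarrow q_{ij}/\sqrt{a_ia_j}$ for each obtuse pair. All other entries of $Y$ are zero.
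6. Set $X\leftarrow X+\eta BYB^T$.

After line 3 it holds that $t_i=\sum_jq_{ij}\le a_i$. When a pair is processed, one of its indices reaches $t_i=a_i$. Hence every obtuse pair contains a marked index.

### 3.2. Analysis of the algorithm

The first result shows that the obtuse pairs pay for the marks.

**Lemma 3.1.** *Every matrix $Y$ satisfies $\|Y\|\le2$, and every iterate $X$ satisfies $\operatorname{tr}\exp(X)\le2p$.*

**Proof.** In the sums below, $(i,j)$ ranges over both orderings of each obtuse pair. For any vector $z$,

$$
\sum_{(i,j)}q_{ij}\frac{|z_i|\,|z_j|}{\sqrt{a_ia_j}}\le\sum_{(i,j)}q_{ij}\frac{z_i^2}{a_i}\le\|z\|^2,
$$

which gives $\|Y\|\le1+\eta\le2$.

Let $Z=BYB^T$, so that $\|\eta Z\|\le1$. The Golden–Thompson inequality [7, 21] states that $\operatorname{tr}\exp(X_1+X_2)\le\operatorname{tr}\big(\exp(X_1)\exp(X_2)\big)$ for symmetric $X_1$ and $X_2$. Together with the bound $\exp(\alpha)\le1+\alpha+\alpha^2$ for $|\alpha|\le1$, it gives

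$$
\operatorname{tr}\exp(X+\eta Z)\le\operatorname{tr}\exp(X)+\eta\operatorname{tr}\big(\exp(X)Z\big)+\eta^2\operatorname{tr}\big(\exp(X)Z^2\big). \tag{3.2}
$$

Let $\bar t=\sum_it_i$, and let $\bar a$ be the sum of $a_i$ over the short indices. Then $\bar a\le2\theta$.

It follows from (3.1) that $\frac78a_i\le\|v_i\|^2\le\frac98a_i$, and that $v_i^Tv_j\le-6\eta\sqrt{a_ia_j}$ for every obtuse pair. The sum of $a_i$ over the marked indices is at most $\bar t+\bar a$. Therefore

$$
\operatorname{tr}\big(\exp(X)Z\big)=\sum_{i,j=1}^mY_{ij}v_i^Tv_j\le-6\eta\bar t+2\eta(\bar t+\bar a). \tag{3.3}
$$

As $B^TB\preceq I$, it holds that $Z^2\preceq BY^2B^T$, and so

$$
\operatorname{tr}\big(\exp(X)Z^2\big)\le\sum_i\Big\|\sum_jY_{ij}v_j\Big\|^2\le\frac98\sum_i\Big(\sum_jY_{ij}\sqrt{a_j}\Big)^2.
$$

If $i$ is short, the last inner sum is $\eta\sqrt{a_i}$. Otherwise it is at most $(1+\eta)t_i/\sqrt{a_i}$, and its square is at most $(1+\eta)^2t_i$. Hence

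$$
\operatorname{tr}\big(\exp(X)Z^2\big)\le2\bar t+\bar a. \tag{3.4}
$$

By (3.2)–(3.4), one step increases $\operatorname{tr}\exp(X)$ by at most

$$
\eta^2(3\bar a-2\bar t)\le6\eta^2\theta=p/T.
$$

The initial value is $p$, and there are $T$ steps. $\blacksquare$

The main result of this section follows.

**Theorem 3.1.** *The vector $r\in[0,1]^m$ computed by* Algorithm 1 *has the following properties.*

(i) *If $\sigma=B^T\zeta$ and $\sigma\ge0$, then $\sum_ir_i\sigma_i^2\le\|\zeta\|^2\ln(2p)/h$.*

(ii) *If $\xi\ge0$ is nonzero, has at most $k$ nonzero components, and satisfies*

$$
\sum_i\pi_i\xi_i^2\ge24h\|B\xi\|^2, \tag{3.5}
$$

*then $\sum_{i\in\operatorname{supp}(\xi)}r_i\ge1$.*

**Proof.** The entries of $Y$ and $\sigma$ are nonnegative. At every step, $\sigma^TY\sigma$ is therefore at least $\eta$ times the sum of $\sigma_i^2$ over the marked indices. Summing over the steps shows that the final $X$ satisfies

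$$
\zeta^TX\zeta\ge\eta^2T\sum_ir_i\sigma_i^2=h\sum_ir_i\sigma_i^2.
$$

By Lemma 3.1, the largest eigenvalue of $X$ is at most $\ln(2p)$. This proves (i).

For (ii), it is enough to show that every step marks an index in $\operatorname{supp}(\xi)$. Suppose that some step does not. Then $\operatorname{supp}(\xi)$ contains no short index and no obtuse pair. By (3.1), distinct indices in the support satisfy $v_i^Tv_j\ge-3\sqrt{a_ia_j}/(8k)$. The Cauchy–Schwarz inequality and (3.5) give

$$
\begin{aligned}
\Big\|\sum_i\xi_iv_i\Big\|^2&\ge\frac78\sum_ia_i\xi_i^2-\frac3{8k}\Big(\sum_i\sqrt{a_i}\,\xi_i\Big)^2\\
&\ge\frac12\sum_ia_i\xi_i^2>\frac\theta2\sum_i\pi_i\xi_i^2\ge2p\|B\xi\|^2.
\end{aligned}
$$

However, the left-hand side is $(B\xi)^T\exp(X)B\xi$, which is at most $2p\|B\xi\|^2$ by Lemma 3.1. This is a contradiction. $\blacksquare$

## 4. Solving the Quadratic Program

The method of this section combines Algorithm 1 with first-order updates of $y$. It requires the following information.

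**Assumption 4.1.** *An integer $k\in\{1,\dots,m\}$ and positive scalars $\epsilon$ and $\rho$ are given. There exists a vector $w\ge0$ with at most $k$ nonzero components such that*

$$
d(w)\ge f^*-\epsilon,\qquad\|w\|\le\rho,\qquad\text{and}\qquad\|c(x^*)\|\le\rho.
$$

If at most $k$ constraints are active at $x^*$, then every multiplier vector has the required sparsity. The vectors $w$ and $x^*$ appear only in the analysis, where $\xi=D^{1/2}w$.

### 4.1. The algorithm

The iterations are grouped into *phases*, each with a fixed error bound $\Delta$. A phase consists of $J$ *rounds*, and each round uses one factorization.

The matrix $B_0$ cannot be passed directly to Algorithm 1, because $\sigma$ need not lie in the range of $B_0^T$ and $B_0\xi$ need not be small. Both defects are removed by defining the $(n+1)\times m$ matrix

$$
B=\frac1{\sqrt6}\begin{pmatrix}UB_0\\ \widehat c^{\,T}/\sqrt\Delta\end{pmatrix},\qquad\text{where}\quad U=\Big(I+\frac{zz^T}\Delta\Big)^{-1/2}\quad\text{and}\quad z=B_0\widehat y. \tag{4.1}
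$$

The constants are

$$
\ell=\lceil\log_2(2m+2n+2)\rceil,\qquad J=16k\ell,\qquad h=1600J\ell,\qquad\tau=\frac1{800\sqrt{kh}}, \tag{4.2}
$$

and $N$ is the smallest nonnegative integer such that $2^N\epsilon\ge\rho^2$. In the algorithm, $\widehat c$ always refers to the current $y$ and $D$.

**Algorithm 2** A shifted penalty method.

1. Set $y\leftarrow0$, $D\leftarrow I$ and $\Delta\leftarrow64\cdot2^N\epsilon$.
2. Perform the following round $J$ times.
   - (a) Factor $K=H+A^TD^{-1}A$.
   - (b) Set $y\leftarrow\alpha y$, where $\alpha$ maximizes $\psi(\alpha y,D)$ over $\alpha\ge0$.
   - (c) If $\|\widehat c_-\|>\tau\sqrt\Delta$, set $y\leftarrow y+D^{-1/2}\widehat c_-$ and go to (b).
   - (d) Set $\pi_i\leftarrow1/m+[\widehat c_-]_i^2/(\tau^2\Delta)$ for all $i$, and define $B$ by (4.1).
   - (e) Set $r\leftarrow\mathrm{SELECT}(B,\pi,k,h)$, and $\mu_i\leftarrow\mu_i/(1+r_i)$ for all $i$.
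3. If $\Delta=64\epsilon$, return $x(y,D)$, $\psi(y,D)$ and $\mu$.
4. Set $D\leftarrow4D$ and $\Delta\leftarrow\Delta/2$, and go to Step 2.

The estimate $y$ is always nonnegative. The function maximized in Step 2(b) is a concave quadratic that is bounded above for $\alpha\ge0$ by (2.2), so a maximizer exists. After this step, either $y=0$ or the derivative of $\psi$ along $y$ is zero. In both cases $\widehat c^{\,T}\widehat y=0$. On reaching Step 2(d), the test in Step 2(c) ensures that $\sum_i\pi_i\le2$.

### 4.2. Convergence analysis

The first result shows that $B$ has the properties needed in Theorem 3.1.

**Lemma 4.1.** *Suppose that $y\ge0$, $\widehat c^{\,T}\widehat y=0$, $\gamma\le\Delta$, $\|\sigma\|^2\le\Delta/32$ and $\epsilon\le\Delta/64$. Then*

(i) $\|B\|\le1$;

(ii) *$\sigma=B^T\zeta$ for some $\zeta$ with $\|\zeta\|^2\le25\Delta$; and*

(iii) $\|B\xi\|\le\frac32\sqrt\Delta$.

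**Proof.** Lemma 2.1(ii) gives $\|\widehat c\|^2\le5\Delta$. As $\|UB_0\|\le1$, part (i) follows.

Both terms on the right-hand side of (2.2) are nonnegative, so that

$$
\|\zeta_0\|^2\le\tfrac{65}{32}\Delta\qquad\text{and}\qquad0\le y^Tc(x^*)\le\tfrac{65}{64}\Delta.
$$

The vector $\zeta=\sqrt6\,(U^{-1}\zeta_0,\sqrt\Delta)$ satisfies $B^T\zeta=B_0^T\zeta_0+\widehat c=\sigma$. Moreover,

$$
z^T\zeta_0=\widehat y^{\,T}(\sigma-\widehat c)=y^Tc(x^*).
$$

Hence $\|\zeta\|^2=6\big(\|\zeta_0\|^2+(z^T\zeta_0)^2/\Delta+\Delta\big)\le25\Delta$, which proves (ii).

For (iii), Lemma 2.1(iii) and Assumption 4.1 give $\gamma(w)\le\Delta/64$. Applying (2.2) with $w$ in place of $y$ gives $\|L^T(x^*-x(w))\|^2\le\Delta/16$. By Lemma 2.1(i),

$$
\|B_0(\xi-\widehat y)\|=\big\|L^T\big(x(w)-x(y)\big)\big\|\le\tfrac14\sqrt\Delta+\|\zeta_0\|\le1.68\sqrt\Delta.
$$

As $\|Uz\|\le\sqrt\Delta$ and $\|U\|\le1$, it follows that $\|UB_0\xi\|\le2.68\sqrt\Delta$.

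Next, (2.1) with $y'=w$ and $\widehat c^{\,T}\widehat y=0$ gives

$$
-\widehat c^{\,T}\xi=\gamma(y)-\gamma(w)+\tfrac12\|B_0(\xi-\widehat y)\|^2. \tag{4.3}
$$

Both $\gamma(y)$ and $\gamma(w)$ are at least $-\Delta/64$ by (2.2). Thus $|\widehat c^{\,T}\xi|\le2.44\Delta$, and

$$
\|B\xi\|^2\le\tfrac16(2.68^2+2.44^2)\Delta\le\tfrac94\Delta.\qquad\blacksquare
$$

The next result describes the effect of one phase.

**Lemma 4.2.** *Suppose that* Step 2 *of* Algorithm 2 *starts with*

$$
\gamma\le\Delta,\qquad\|\sigma\|^2\le\Delta/64,\qquad\|\xi\|^2\le1216\,mh\Delta. \tag{4.4}
$$

*Then the update in* Step 2(c) *is made at most $3/\tau^2$ times during the phase, and* Step 2 *ends with*

$$
\gamma\le\Delta/32,\qquad\|\sigma\|^2\le\Delta/32,\qquad\|\xi\|^2\le152\,mh\Delta. \tag{4.5}
$$

**Proof.** By (2.1) and $\|B_0\|\le1$, an update in Step 2(c) increases $\psi$ by at least $\frac12\|\widehat c_-\|^2>\frac12\tau^2\Delta$. Steps 2(b) and 2(e) do not decrease $\psi$. Hence $\gamma$ is nonincreasing during the phase. Every component of $\xi$ is also nonincreasing.

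Consider a round that starts with $\|\sigma\|^2\le\Delta/32$. Lemma 4.1 applies at Step 2(d), so the restrictions of Algorithm 1 are satisfied. Step 2(e) increases $\|\sigma\|^2$ by $\sum_ir_i\sigma_i^2$. As $\ln(2n+2)\le\ell$, Theorem 3.1(i) bounds this increase by

$$
25\Delta\ell/h=\Delta/(64J).
$$

By induction, $\|\sigma\|^2\le\Delta/32$ throughout the phase. It follows from (2.2) that $\gamma\ge-\Delta/64$ throughout, which gives the bound on the number of updates.

A round is called *good* if $\sum_i\pi_i\xi_i^2\le152h\Delta$ at Step 2(d). In a good round, $\|\xi\|^2\le152mh\Delta$ because $\pi_i\ge1/m$. Furthermore, (4.3), the sparsity of $\xi$ and the definition of $\pi$ give

$$
\gamma(y)-\gamma(w)\le\widehat c_-^{\,T}\xi\le\Big(k\sum_i[\widehat c_-]_i^2\xi_i^2\Big)^{1/2}\le\tau\Delta\sqrt{152kh}\le\Delta/64.
$$

Thus $\gamma(y)\le\Delta/32$. By monotonicity, (4.5) holds if at least one round is good.

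It remains to show that a good round occurs. Define

$$
\Omega=\sum_{i\in\operatorname{supp}(w)}\max\big\{0,\ \log_2(2k\xi_i^2/\Delta)\big\}.
$$

Consider a round that is not good. Let $\xi'$ be obtained from $\xi$ by setting to zero every component with $\xi_i^2<\Delta/k$. Then $\|\xi-\xi'\|^2\le\Delta$, and Lemma 4.1 gives $\|B\xi'\|\le\frac52\sqrt\Delta$. As $\sum_i\pi_i\le2$,

$$
\sum_i\pi_i(\xi_i')^2>(152h-2)\Delta\ge150h\Delta\ge24h\|B\xi'\|^2.
$$

In particular, $\xi'\ne0$. Theorem 3.1(ii) shows that the $r_i$ sum to at least one over $\operatorname{supp}(\xi')$.

For each $i\in\operatorname{supp}(\xi')$, the corresponding term of $\Omega$ is at least one. Step 2(e) therefore reduces it by $\log_2(1+r_i)\ge r_i$. No other term increases, so the round reduces $\Omega$ by at least one.

Finally, $\ell\ge3$, and each of $k$, $m$ and $\ell$ is at most $2^{\ell-1}$. By (4.2) and (4.4), the value of $\Omega$ at the start of the phase is at most

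$$
k\log_2(2432\,kmh)\le k\log_2(2^{26}k^2m\ell^2)\le k(21+5\ell)<J.
$$

As $\Omega$ is nonnegative, at least one of the $J$ rounds is good. $\blacksquare$

The convergence result may now be stated.

**Theorem 4.1.** *Let* Assumptions 2.1 *and* 4.1 *hold, and suppose that every sketch satisfies* (3.1)*. Then* Algorithm 2 *terminates after $N+1$ phases, and its output satisfies*

$$
-\epsilon\le f^*-\psi\le2\epsilon,\qquad(x-x^*)^TH(x-x^*)\le6\epsilon, \tag{4.6}
$$

*and*

$$
\sum_i\frac{c_i(x^*)^2}{\mu_i}\le2\epsilon,\qquad\sum_i\mu_iw_i^2\le9728\,mh\epsilon. \tag{4.7}
$$

**Proof.** Initially, $\|\sigma\|^2$, $\|\xi\|^2$ and $\epsilon$ are all at most $\Delta/64$. Every $x$ satisfies

$$
f(x)+\tfrac12\|c(x)\|^2\ge d(w)+w^Tc(x)+\tfrac12\|c(x)\|^2\ge f^*-\epsilon-\tfrac12\rho^2.
$$

Hence $\gamma(0,I)\le\Delta$, and (4.4) holds for the first phase.

Suppose that a phase ends with (4.5). By parts (ii) and (iii) of Lemma 2.1,

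$$
\gamma(y,4D)\le7\gamma(y,D)+6\|\sigma\|^2\le\Delta/2.
$$

Step 4 divides $\|\sigma\|^2$ by four, multiplies $\|\xi\|^2$ by four and halves $\Delta$. It follows that (4.4) holds for the next phase.

By induction and Lemma 4.2, the last phase ends with (4.5) and $\Delta=64\epsilon$. This gives (4.7) and $\gamma\le2\epsilon$. Identity (2.2) then gives $\gamma\ge-\epsilon$ and $\|\zeta_0\|^2\le6\epsilon$. As $H\preceq K$, the bounds (4.6) follow. $\blacksquare$

## 5. The Linear Equations

This section shows that the sketches can be computed with few solves, and then bounds the total cost.

### 5.1. Computing a sketch

The matrices $B$ and $X$ are never formed. The matrix $U$ is a rank-one modification of the identity. A product with $B$ or $B^T$ therefore requires one solve, one product with $A^T$ or $A$, and $O(m+n)$ other operations. If $\bar Y$ is the sum of the previous matrices $Y$, then $X=\eta B\bar YB^T$. A product with $X$ thus requires two solves and $O(m(m+n))$ other operations.

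Let $\nu=20\eta T=960kh$. Let $G$ be an $s\times p$ matrix of independent normal variables with mean zero and variance $1/s$, drawn afresh at each step. Define

$$
E=\sum_{j=0}^\nu\frac{(X/2)^j}{j!}\qquad\text{and}\qquad u_i=GEBe_i. \tag{5.1}
$$

The matrix $GEB$ is computed one row at a time, at a total cost of $s(2\nu+1)$ solves.

**Lemma 5.1.** *Let $\omega=1/(100k)$. If $\|B\|\le1$, then, conditionally on all previous steps, the vectors* (5.1) *satisfy* (3.1) *with probability at least $1-4m^2\exp(-s\omega^2/8)$.*

**Proof.** The bound $\|Y\|\le2$ in Lemma 3.1 does not depend on (3.1). Hence $\|X/2\|\le\kappa$, where $\kappa=\eta T=48kh$. The Taylor remainder, the inequality $j!\ge(j/\mathrm e)^j$ and the choice $\nu=20\kappa$ give

$$
\|E\exp(-X/2)-I\|\le\frac{\exp(2\kappa)\,\kappa^{\nu+1}}{(\nu+1)!}\le\exp(2\kappa)\Big(\frac{\mathrm e}{20}\Big)^{20\kappa}\le\omega.
$$

The vectors $\bar v_i=EBe_i$ therefore satisfy $\|\bar v_i-v_i\|\le\omega\|v_i\|$.

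For any fixed vector $a$, the chi-squared tail bound [22, Example 2.11] states that

$$
\big|\,\|Ga\|^2-\|a\|^2\big|\le\omega\|a\|^2
$$

with probability at least $1-2\exp(-s\omega^2/8)$. Apply this to the sums and differences of the normalized nonzero vectors $\bar v_i$, of which there are at most $2m^2$. By polarization, with the stated probability,

$$
|u_i^Tu_j-\bar v_i^T\bar v_j|\le\omega\|\bar v_i\|\,\|\bar v_j\|\quad\text{for all } i \text{ and } j.
$$

Combining the two estimates gives $|u_i^Tu_j-v_i^Tv_j|\le4\omega\|v_i\|\,\|v_j\|$. In particular, $\|u_i\|^2\ge(1-4\omega)\|v_i\|^2$. As $4\omega/(1-4\omega)\le1/(8k)$, the bound (3.1) follows. $\blacksquare$

### 5.2. The complexity bound

The main result of the paper follows.

**Theorem 5.1.** *Let* Assumptions 2.1 *and* 4.1 *hold, and let $\delta\in(0,1)$. Define*

$$
N=\max\{0,\lceil\log_2(\rho^2/\epsilon)\rceil\}\qquad\text{and}\qquad\lambda=\log\big((m+n)(N+2)/\delta\big).
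$$

*Let* Algorithm 2 *be run in exact arithmetic with the sketches* (5.1) *and a suitable $s=O(k^2\lambda)$. With probability at least $1-\delta$, it returns an output satisfying* (4.6) *and* (4.7) *after at most*

$$
16k\ell(N+1)+1=O\big(k(N+1)\log(m+n)\big)
$$

*factorizations and*

$$
O\big(k^8(N+1)\,\lambda\log^5(m+n)\big)
$$

*solves. Apart from one evaluation of $f$, the remaining work is $O(m(m+n))$ operations per solve.*

**Proof.** The number of steps of Algorithm 1 over all rounds is

$$
Q=(N+1)JT=O\big((N+1)k^4\ell^3\big).
$$

Choose $s=\lceil8\omega^{-2}\ln(4m^2Q/\delta)\rceil=O(k^2\lambda)$. If all previous sketches satisfy (3.1), the arguments of Section 4.2 give $\|B\|\le1$ at the current step. By Lemma 5.1, the probability that a given sketch is the first to violate (3.1) is at most $\delta/Q$. Hence Theorem 4.1 applies with probability at least $1-\delta$.

Each round uses one factorization, and one more is needed for the output. The sketches use $Qs(2\nu+1)$ solves, where $\nu=O(k^2\ell^2)$. This is the stated order.

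By (2.1), each execution of Steps 2(b) and 2(c) needs $O(1)$ solves. Lemma 4.2 limits the number of executions to $J+3/\tau^2=O(k^2\ell^2)$ per phase, which is of lower order.

Finally, finding and processing the obtuse pairs takes $O(m^2s)$ operations in a step that uses more than $s$ solves. $\blacksquare$

If $H$ is positive definite, then (4.6) gives $\|x-x^*\|^2\le6\epsilon/\lambda_{\min}(H)$. The cost of reaching a given distance from $x^*$ therefore depends only logarithmically on the smallest eigenvalue of $H$. The point $x$ need not be feasible.

### 5.3. Identification of the active set

The bounds (4.7) show that the penalty parameters separate the inactive constraints from those with positive multipliers.

**Corollary 5.1.** *Under the assumptions of* Theorem 5.1*, suppose that $w$ is a multiplier vector. Let $\beta\in(0,\rho]$ be a lower bound on the nonzero components of $w$ and $c(x^*)$, and let $\epsilon=\beta^2/(10^4mh)$. Then $N=O\big(\log((m+n)\rho/\beta)\big)$. With probability at least $1-\delta$, the set $\mathcal W=\{i:\mu_i<1\}$ has the following properties.*

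(i) $\operatorname{supp}(w)\subseteq\mathcal W\subseteq\{i:c_i(x^*)=0\}$.

(ii) *If $H$ is positive definite, then $x^*$ is the unique minimizer of $f$ subject to $c_i(x)=0$ for $i\in\mathcal W$.*

(iii) *The problem obtained from* (QP) *by keeping only the constraints in $\mathcal W$ has optimal value $f^*$. Each of its multiplier vectors, extended by zeros, is a multiplier vector for* (QP)*. If at most $k$ constraints are active at $x^*$, then $|\mathcal W|\le k$.*

**Proof.** If $w_i>0$, then (4.7) gives $\mu_i\le9728mh\epsilon/\beta^2<1$. If $c_i(x^*)>0$, then $\mu_i\ge\beta^2/(2\epsilon)>1$. This proves (i).

Suppose that $c_i(x)\ge0$ for all $i\in\mathcal W$. Then $w^Tc(x)\ge0$, and so

$$
f(x)\ge f(x)-w^Tc(x)\ge d(w)=f^*.
$$

The point $x^*$ satisfies these constraints with equality and attains $f^*$. This proves (ii) and the first claim in (iii). The dual function of the reduced problem is the restriction of $d$ to vectors supported on $\mathcal W$, which proves the second claim. The last claim follows from (i). $\blacksquare$

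Three special cases are of interest.

*Linear programs with sparse solutions.* If $H=0$, the multiplier vectors are the solutions of

$$
\text{maximize}\;\;b^Tw\quad\text{subject to}\quad A^Tw=g,\quad w\ge0.
$$

Suppose that this problem has a unique solution, with at most $k$ nonzero components. Then $x^*$ may be chosen strictly complementary to it, and $\mathcal W$ is exactly its support.

*The lasso.* The dual of an $\ell_1$-regularized least-squares problem has the form (QP) with $H=I$. Its multipliers are the positive and negative parts of the coefficients. If the lasso has a solution with at most $k$ nonzero coefficients, Theorem 5.1 approximates its optimal value and residual for an arbitrary design matrix. If at most $k$ dual constraints are active, Corollary 5.1 reduces the lasso to a problem with at most $k$ variables.

*Partial warm starts.* Constraints known to be active at $x^*$ may be imposed as equalities and eliminated. The integer $k$ then counts only the positive multipliers of the remaining constraints.

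## 6. Conclusions

A shifted penalty method with one parameter for each constraint has been formulated and analyzed for convex quadratic programs that have a multiplier vector with at most $k$ nonzero components. In exact arithmetic and with high probability, the number of factorizations is proportional to $k$ and the number of solves is polynomial in $k$. Both depend only polylogarithmically on the dimensions and on $\rho^2/\epsilon$. The power of $m$ in the standard bound on the number of linear systems can therefore be removed when the active set is small.

Several questions remain open. The exponent of $k$ in the number of solves has not been optimized, and the search for obtuse pairs takes quadratic time. The analysis does not cover a warm start that wrongly treats some constraints as active. It also does not cover rounding error or the nonconvex problems considered in [6]. No numerical experiments have been performed.
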